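\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\NN}{\mathcal{N}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\tlast}{t^{\mathrm{last}}}
\newcommand{\tnext}{t^{\mathrm{next}}}
\newcommand{\texp}{t^{\mathrm{expire}}}
\newcommand{\tmax}{t_{\max}}
\newcommand{\Tdwell}{T^{\mathrm{dwell}}}
\newcommand{\Tideal}{T^{\mathrm{ideal}}}
\newcommand{\Ttotal}{T^{\mathrm{total}}}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of consensus via asynchronous cloud communication for tuning parameters below one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

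\begin{abstract}
Bowman, Nowzari and Pappas proposed a self-triggered consensus algorithm for single-integrator agents on a connected undirected graph that exchange data only through a cloud server. We give a short, self-contained proof that it reaches consensus whenever each agent's tuning parameter $\sigma_i$ lies in $[0,1)$. The proof estimates the progress of the fastest agents only, for which one concavity inequality suffices, and it uses no invariance principle. The original statement also admits $\sigma_i=1$, and we show that it is false there. On every connected graph with at least two vertices, a single agent with $\sigma_i=1$ prevents consensus for suitable initial data and timing constants.
\end{abstract}

\section{Introduction}

This paper concerns a group of agents that must agree on a common value but can exchange information only by leaving messages on a server, the ``cloud.'' The standard picture is a fleet of submarines. A submarine at the surface reads what its neighbors have left, chooses a velocity and a time to return, and is then out of contact for the whole dive.

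Bowman, Nowzari and Pappas~\cite{BNP} designed an algorithm for this setting in which every agent publishes a \emph{promise}, a bound on its future speed. From its neighbors' promises an agent computes two times. Until the first, its motion is certain not to increase a disagreement function $V$. Until the second, the same is certain for the net effect of its dive. A parameter $\sigma_i\in[0,1]$ interpolates between the two. Their main theorem~\cite[Theorem~3.3]{BNP} asserts that the agents reach consensus, and our purpose is to prove it more simply.

\emph{Literature review:}
The underlying control law is the Laplacian protocol of Olfati-Saber and Murray~\cite{OM}. Self-triggered access to a cloud is studied in~\cite{NP,ALDJ}, and bounded synchronization of general linear agents through a cloud in~\cite{NT}. Promises, and the device of standing still until a dwell time has elapsed, come from the team-triggered control of Nowzari and Cort\'es~\cite{NC}.

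The closest work is the proof in~\cite{BNP}, the only earlier proof of the theorem that we have seen. (We refer throughout to the arXiv text and have not consulted the later journal article~\cite{BNPj}.) That proof splits the change of $V$ into the contributions of individual dives, asserts that $V$ is nonincreasing, invokes LaSalle's invariance principle, and analyzes the resulting invariant set. We keep the splitting and discard the rest, which would need repair. Indeed, $V$ can increase when $\sigma_i>0$ (Example~\ref{ex:swap}). Moreover, the positions do not form an autonomous system, since the motion also depends on timers and old promises.

Hendrickx, Gerencs\'er and Fidan~\cite{HGF} advocate arguing directly on trajectories in such situations. They show that the positions converge, though not necessarily to consensus, if no agent's motion ever increases $V$. That hypothesis can fail here. Two standard ideas do enter our proof. One is that a nonnegative function can pay for only finitely many decreases of a fixed size, as in the self-triggered coordination of De~Persis and Frasca~\cite{DF}. The other is that vanishing steps and bounded delays force a vanishing gradient, as in partially asynchronous gradient methods~\cite[Chapter~7]{BT}.

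\emph{Statement of contributions:}
We prove that the unmodified algorithm reaches consensus on every connected undirected graph, for all initial data, all positive dwell times and maximum submerged times, and all $\sigma_i\in[0,1)$. The new observation is that the guaranteed progress of an agent that is at least as fast as its neighbors is a concave function of time. Such an agent therefore retains a fixed fraction of its peak progress. About all other dives we need to know only that they do no net harm. The argument requires neither monotonicity of $V$, nor limit sets, nor the formulas for the trigger times in~\cite[Propositions~1 and~2]{BNP}.

We exclude the endpoint $\sigma_i=1$ because the theorem is false there (Section~\ref{sec:examples}). The original proof also excludes it, tacitly, by using the strict inequality $t^{\mathrm{ideal}}<T_i^{\mathrm{total}}$. Thus our proof covers exactly those vectors $(\sigma_1,\dots,\sigma_N)\in[0,1]^N$ for which consensus holds for all initial data and timing constants.

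\section{Problem Statement}

There are $N\ge2$ agents with states $x_i\in\mathbb{R}$ and dynamics
\begin{equation}\label{eq:dynamics}
\dot x_i(t)=u_i(t).
\end{equation}
They are the vertices of a connected undirected graph $\GG$ with Laplacian $L$, and $\NN_i$ is the set of neighbors of agent $i$. We write $z=-Lx$, so that
\[
z_i(t)=\sum_{j\in\NN_i}\bigl(x_j(t)-x_i(t)\bigr)
\]
is the control that agent $i$ would use if it could communicate continuously. Agent $i$ surfaces at times $0\le t_i^0<t_i^1<\cdots$, and each interval $[t_i^\ell,t_i^{\ell+1})$ is called a \emph{dive}.

\subsection{Cloud communication model}

For each agent $j$ the cloud keeps the record in Table~\ref{ta:record}. The agent moves with the recorded control until $\texp_j$ and then rests until $\tnext_j$. The record therefore determines $u_j$ and $x_j$ up to time $\tnext_j$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|cl|}
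\hline
$\tlast_j$, $\tnext_j$ & Start and end of the current dive\\
$\texp_j$ & Time at which the agent stops moving\\
$x_j(\tlast_j)$, $u_j(\tlast_j)$ & Position and control at the start of the dive\\
$M_j\ge0$ & Latest promise\\
\hline
\end{tabular}
\caption{The record of agent $j$.}\label{ta:record}
\end{table}

A surfacing agent instantaneously reads its neighbors' records and rewrites its own. It then \emph{holds} the promises it has read until it surfaces again. Agents that surface at the same instant are served one at a time, in any order.

The start-up is not specified in~\cite{BNP}, so we leave it arbitrary. At time $0$ each agent $j$ has some record, which it follows until $t_j^0$, and its neighbors initially hold the promise in that record.

\begin{problem}
Determine for which tuning parameters the algorithm of~\cite{BNP} guarantees that $|x_i(t)-x_j(t)|\to0$ as $t\to\infty$ for all $i,j$.
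\end{problem}

\section{Distributed Trigger Design}

We first recall the algorithm of~\cite{BNP}. It is built on the function
\begin{equation}\label{eq:V}
V(x)=\frac12x^TLx=\frac12\sum_{\text{edges }\{i,j\}}(x_i-x_j)^2,
\qquad
\dot V=-\sum_{i=1}^Nu_iz_i .
\end{equation}
Thus $u_iz_i$ is the rate at which agent $i$ lowers $V$.

Consider a dive of agent $i$ that starts at time $s$ with control $v$. The \emph{reachable set} $R^i_j(t)$ of a neighbor $j$ is computed from the record read at time $s$. For $t\le\tnext_j$ it is the known point $x_j(t)$, with the expiration of the control taken into account as in~\cite[Eq.~(30)]{BNP}. For $t>\tnext_j$ it is the closed interval with center $x_j(\tnext_j)$ and radius $M_j(t-\tnext_j)$. The rate and the total progress that agent $i$ can guarantee after moving for a time $r\ge0$ are
\[
g(r)=\min_{y_j\in R^i_j(s+r)}\ v\sum_{j\in\NN_i}\bigl(y_j-x_i(s)-vr\bigr),
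\qquad
G(r)=\int_0^rg(\rho)\,d\rho .
\]
The minimum is attained at the left endpoints if $v>0$ and at the right endpoints if $v<0$. Hence $g$ is continuous and piecewise linear, $g(0)=vz_i(s)$, and between corners
\begin{equation}\label{eq:slope}
g'(r)=\sum_{j\in\NN_i}
\begin{cases}
v\,u_j(s+r)-v^2, & s+r<\tnext_j,\\
-|v|M_j-v^2, & s+r>\tnext_j .
\end{cases}
\end{equation}

\begin{definition}
The trigger times of the dive are
\begin{gather*}
T^\star=\inf\{r\ge0: g(r)<0\},\qquad
\Ttotal=\inf\{r\ge0: G(r)<0\},\\
\Tideal=(1-\sigma_i)T^\star+\sigma_i\Ttotal .
\end{gather*}
\end{definition}

These are the times in~\cite[Eqs.~(12), (19), (23)]{BNP}, measured from $s$. Clearly $T^\star\le\Tideal\le\Ttotal$. If $v=0$, all three are taken to be $\infty$. Otherwise they are finite, because eventually $g'\le-v^2$.

\subsection{Selecting promises}

At time $s$ agent $i$ publishes the new promise $M_i=|z_i(s)|$. Its control is $z_i(s)$, cut down so as to respect its outstanding promises:
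\begin{equation}\label{eq:control}
v=\sgn(z_i(s))\,\min\bigl(\{|z_i(s)|\}\cup\{\text{promises of $i$ held by its neighbors}\}\bigr).
\end{equation}
This is~\cite[Eqs.~(25)--(28)]{BNP}. (A neighbor still waiting to be served at time $s$ may be counted as holding either its old promise or the new one. Nothing below depends on this choice.) In particular,
\begin{equation}\label{eq:g0}
g(0)=vz_i(s)\ge v^2 .
\end{equation}

\subsection{Maximum submerged time and dwell time}

Constants $\tmax>0$ and $\Tdwell_i>0$ limit the length of a dive from above and below, as shown in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{(Bowman, Nowzari and Pappas~\cite{BNP})}\label{alg}
{\small When agent $i$ surfaces at time $s=t_i^\ell$:
\begin{algorithmic}[1]
\State read the neighbors' records and compute $z_i(s)$, then $v$ from~\eqref{eq:control}, then $\Tideal$
\State set $\theta=\min\{\Tideal,\tmax\}$ and $\texp_i=s+\theta$
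\If{$\Tideal>\tmax$}
\State set $t_i^{\ell+1}=s+\tmax$
\Else
\State set $t_i^{\ell+1}=s+\max\{\Tideal,\Tdwell_i\}$
\EndIf
\State write the new record, with promise $M_i=|z_i(s)|$
\State use $u_i=v$ on $[s,s+\theta)$ and $u_i=0$ on $[s+\theta,t_i^{\ell+1})$
\end{algorithmic}}
\end{algorithm}

A dive of agent $i$ lasts at least $\min\{\tmax,\Tdwell_i\}$, so there is no Zeno behavior and $x(t)$ exists for all $t\ge0$. It lasts at most
\[
H=\max\{\tmax,\Tdwell_1,\dots,\Tdwell_N\}.
\]
If $v\ne0$, then $\theta>0$ by~\eqref{eq:g0}, so the chosen control is actually applied.

\subsection{Proving convergence}

\begin{theorem}\label{th:main}
Let $\GG$ be connected and undirected, and let the agents~\eqref{eq:dynamics} run Algorithm~\ref{alg} with $\sigma_i\in[0,1)$ for every $i$. Then $|x_i(t)-x_j(t)|\to0$ as $t\to\infty$ for all $i,j$.
\end{theorem}

\begin{proof}
\emph{Step 1: the progress per dive tends to zero.}
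By~\eqref{eq:control}, the neighbors of a submerged agent $i$ keep the promises it holds, so they stay in their reachable sets. Since $\theta\le\Ttotal$, at every time $t$ of the dive we have
\[
\int_s^tu_iz_i\ \ge\ G(\min\{t-s,\theta\})\ \ge\ 0 .
\]
Integrating~\eqref{eq:V} and applying this to all dives, finished or not, gives
\[
V(x(t))+\sum_{\text{dives finished by }t}G(\theta)\ \le\ V(x(0))+\sum_{i=1}^N\int_0^{t_i^0}|u_iz_i| .
\]
The right side is a constant and all terms on the left are nonnegative. So $G(\theta)\to0$ as $s\to\infty$, and $V$ is bounded. Then $z$ is bounded, and so are all controls and promises. By~\eqref{eq:slope} there is a $K>0$ with $|g'|\le K$ for all dives.

\smallskip
\emph{Step 2: the speeds tend to zero.}
Let $\mu(t)=\sup_{\tau\ge t}\max_j|u_j(\tau)|$, and suppose that this nonincreasing function has a limit $m>0$. Choose a sequence of dives with $s\to\infty$ and $|v|\to m$. All limits in this step are along that sequence. Since $|v|\le\mu(s)$, formula~\eqref{eq:slope} gives
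\[
g'\le\delta:=N|v|\bigl(\mu(s)-|v|\bigr),\qquad 0\le\delta\to0 .
\]
Thus $G(r)-\delta r^2/2$ is concave on $[0,\infty)$.

Put $\sigma=\max\{\frac12,\sigma_1,\dots,\sigma_N\}<1$ and $a=\min\{T^\star,\tmax\}$, and define $b$ by
\[
\theta=(1-\sigma)a+\sigma b .
\]
From $a\le\theta\le\tmax$ we get $a\le b\le2\tmax$. Also $b\le\Ttotal$: if $a=T^\star$, this follows from $\theta\le(1-\sigma)T^\star+\sigma\Ttotal$, and otherwise $b=\theta=a<T^\star$. Hence $G(b)\ge0$, and concavity yields
\[
G(\theta)\ \ge\ (1-\sigma)G(a)+\sigma G(b)-\tfrac12\delta b^2\ \ge\ (1-\sigma)G(a)-2\delta\,\tmax^2 .
\]
By Step~1, it follows that $G(a)\to0$.

On the other hand, \eqref{eq:g0} gives $g(r)\ge v^2-Kr$, so $a\ge h:=\min\{v^2/K,\tmax\}$. As $g\ge0$ on $[0,a]$,
\[
G(a)\ \ge\ \int_0^h(v^2-Kr)\,dr\ \ge\ \tfrac12v^2h ,
\]
and the right side has a positive limit. This contradiction shows that $\mu(t)\to0$.

\smallskip
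\emph{Step 3: the disagreement tends to zero.}
Fix $i$, let $t$ be large, and consider the dive of agent $i$ that contains $t$. It starts at a time $s\ge t-H$. Each promise held by a neighbor at time $s$ was read at most $H$ earlier, and was made at most $H$ before it was read. So~\eqref{eq:control} shows that $|v|=|z_i(\tau)|$ for some $\tau\in[t-3H,t]$. Since $|v|\le\mu(s)$ and $|\dot z_i|\le2N\mu$,
\[
|z_i(t)|\ \le\ |v|+\int_\tau^t|\dot z_i|\ \le\ (1+6NH)\,\mu(t-3H)\ \to\ 0 .
\]
Thus $Lx(t)\to0$. Because $\GG$ is connected, $\ker L$ consists of the constant vectors, and therefore $x_i(t)-x_j(t)\to0$ for all $i,j$.
\end{proof}

\begin{remark}
The authors of~\cite{BNP} also simulate promises $M_i=f(|z_i(s)|)$ with $f(y)=cy$, $c>0$. The proof covers every continuous $f:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$, whether or not the new promise is included in the minimum in~\eqref{eq:control}. Steps~1 and~2 are unchanged. In Step~3, $|v|$ equals $|z_i(\tau)|$ or $f(|z_i(\tau)|)$. Since $z$ is bounded, $v\to0$ still forces $z_i(\tau)\to0$, and hence $z_i(t)\to0$.\hfill$\bullet$
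\end{remark}

\section{Examples}\label{sec:examples}

In this section we compute two executions exactly. The first shows that $V$ need not be monotone, and that consensus can fail at the endpoint under the most natural start-up.

\begin{example}\label{ex:swap}
Take two adjacent agents with $\sigma_1=\sigma_2=\sigma\in(0,1]$, dwell times at most $\frac12$, and $\tmax\ge1$. Let $x_2(0)-x_1(0)=1$, let both initial promises be $1$, and let both agents first surface at time $0$. Their controls are $+1$ and $-1$. By~\eqref{eq:slope}, each finds $g(r)=1-2r$, whichever is served first. So $T^\star=\frac12$ and $\Ttotal=1$, and both dives last $(1+\sigma)/2$. During them $V=\frac12(1-2t)^2$, which falls to $0$ and then rises to $\sigma^2/2$.

If $\sigma=1$, the agents have exchanged positions at time $1$ and all promises still equal $1$. The exchange repeats forever, and $|x_1-x_2|=1$ at every integer time.
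\end{example}

The second shows that the hypothesis $\sigma_i<1$ cannot be dropped for any agent of any graph.

\begin{example}\label{ex:one}
Let $\GG$ be any connected graph with $N\ge2$, let agent $i$ have degree $d$ and $\sigma_i=1$, and let the other tuning parameters be arbitrary. Take $\tmax=4/d$ and dwell times at most $2/d$. Agent $i$ starts at $-1$ with promise $d$ and first surfaces at time $0$. Every other agent starts at rest at $0$ with promise $0$ and first surfaces at time $1/d$.

As long as the others rest and promise $0$, agent $i$ finds $|v|=d$ and $g(r)=d^2(1-dr)$ at each surfacing, so $\theta=\Ttotal=2/d$. It shuttles between $-1$ and $1$ and passes through $0$ at the odd multiples of $1/d$. An agent $j\ne i$ that surfaces at such a time sees $z_j=0$. It therefore stays at rest, promises $0$ again, and returns after $\tmax=4/d$, at another odd multiple of $1/d$. By induction this continues forever, and the agents do not converge to consensus.
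\end{example}

\section{Conclusion}

On a connected undirected graph with at least two vertices, and for tuning parameters in $[0,1]$, the algorithm of Bowman, Nowzari and Pappas reaches consensus for all initial data and timing constants if and only if every $\sigma_i$ is less than one. The total progress available is finite. The fastest dives retain a definite amount of it, so all speeds tend to zero. Each chosen speed equals a recent value of $|z_i|$, so the disagreement tends to zero as well. The argument as given provides no rate of convergence, and it would be interesting to make it quantitative.

\end{document}
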